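# A Direct Proof of the Lasso-TD Oracle Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two finite-sample bounds of Ghavamzadeh, Lazaric, Munos and Hoffman for Lasso-TD. The setting is theirs: rewards and features are bounded, the regularization parameter has the same value, and the error is measured on the training trajectory. Both bounds follow from one inequality, obtained by expanding a square and inserting the optimality conditions of the fixed point. The first bound needs no condition on the empirical Gram matrix, and the second needs the same compatibility condition as before. The proof also lowers the factor multiplying the approximation error from $1/(1-\gamma)$ to $1/\sqrt{1-\gamma^2}$, where $\gamma$ is the discount factor. An example shows that this factor cannot be lowered further.

## 1. Introduction

Least-squares temporal difference learning (LSTD; Bradtke & Barto, 1996) estimates the value function of a policy by solving a projected Bellman equation in the span of $d$ features. When $d$ exceeds the number of samples $n$, the equation must be regularized. Kolter & Ng (2009) added an $\ell_1$-penalty to the projection and derived optimality conditions for the resulting fixed point, now called Lasso-TD. Johns et al. (2010) treated the same fixed point as a linear complementarity problem. Geist et al. (2012) and Pires & Szepesvári (2012) analyzed other $\ell_1$-regularized estimators, which are defined by convex programs.

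Ghavamzadeh et al. (2011) proved two oracle inequalities for Lasso-TD. One has rate $n^{-1/4}$. The other has rate $n^{-1/2}$ and holds under the compatibility condition (van de Geer & Bühlmann, 2009). Their proof, the only one we know of, has three stages:

1. The penalized projection is shown to be non-expansive.
2. By contraction, the error of Lasso-TD is bounded by $1/(1-\gamma)$ times the error of an auxiliary Lasso estimator, whose responses are built from the unknown value function.
3. The auxiliary estimator is analyzed in two regression lemmas, one for each rate.

The third stage can be replaced by the argument of Koltchinskii et al. (2011), which combines first-order optimality with the expansion of a square (see van de Geer, 2014, Thm. 1.3.1, for a compact version). That replacement leaves the first two stages, and the factor $1/(1-\gamma)$, in place.

In this paper, we show that the error bounds do not need the first two stages. We apply the idea of Koltchinskii et al. to the fixed point itself. The dependence of the regression target on the solution then adds a single cross term. Cauchy–Schwarz bounds this term, and a square already present in the expansion absorbs it. Each theorem follows in a few lines, and the approximation factor is the classical one for unregularized TD (Tsitsiklis & Van Roy, 1997; 1999). Non-expansiveness serves only to show that the estimator is well defined, and we include that argument for completeness.

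Working from first-order conditions alone has precedents. Bertsekas (2011) views projected equations as variational inequalities, and Elsener & van de Geer (2018) prove oracle inequalities for stationary points of nonconvex objectives.

## 2. Preliminaries

A fixed policy induces a Markov chain on a state space $\mathcal X$ with transition kernel $P$. The reward function satisfies $|R|\le R_{\max}$ for some $R_{\max}>0$, and $\gamma\in(0,1)$. The value function $V$ is the bounded solution of $V=R+\gamma PV$, where $(PV)(x)=\int P(dy|x)V(y)$. It satisfies $|V|\le V_{\max}=R_{\max}/(1-\gamma)$. The features $\varphi_1,\dots,\varphi_d$ are measurable and bounded in absolute value by $L>0$.

We observe a trajectory $X_1,\dots,X_n$, with no assumption of stationarity or mixing. Put $v_t=V(X_t)$, $r_t=R(X_t)$, $\Phi_{ti}=\varphi_i(X_t)$, and $f_\alpha=\Phi\alpha$ for $\alpha\in\mathbb R^d$. On $\mathbb R^n$ we use the inner product $\langle x,y\rangle_n=\frac1n\sum_t x_ty_t$ and its norm $\|\cdot\|_n$.

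The only concentration result we need is Azuma's inequality (Azuma, 1967). If $D_1,\dots,D_m$ are martingale differences with $|D_t|\le C$ and $m\le n$, then for every $\ell>0$,
$$\mathbb P\Big(\Big|\sum_{t=1}^m D_t\Big|>C\sqrt{2n\ell}\Big)\le 2e^{-\ell}.$$

## 3. Lasso-TD

Let $\widehat Py=(y_2,\dots,y_n,0)$ be the shift along the trajectory, so that $\|\widehat Py\|_n\le\|y\|_n$. The pathwise Bellman operator (Lazaric et al., 2010) is $\widehat{\mathcal T}y=r+\gamma\widehat Py$. For $\lambda>0$, the Lasso problem with target $y\in\mathbb R^n$ is
$$\min_{\beta\in\mathbb R^d}\ \|y-f_\beta\|_n^2+\lambda\|\beta\|_1. \tag{1}$$
A *Lasso-TD solution* is a vector $\tilde\alpha$ that solves Eq. 1 with target $y=\widehat{\mathcal T}f_{\tilde\alpha}$.

Let $\beta$ solve Eq. 1 and put $z=\frac2n\Phi^\top(y-f_\beta)$. Adding $\tau$ to $\beta_i$ changes the objective by $-\tau z_i+\lambda(|\beta_i+\tau|-|\beta_i|)+O(\tau^2)$. Letting $\tau\to0$ from each side gives the usual optimality conditions
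$$|z_i|\le\lambda,\qquad z_i\beta_i=\lambda|\beta_i|\qquad(i=1,\dots,d). \tag{2}$$

**Existence and uniqueness.** The following argument is standard (Moreau, 1965; Ghavamzadeh et al., 2011), and the proofs of the bounds do not use it. The objective in Eq. 1 is continuous and coercive, so it has a minimizer. Let $\beta,\beta'$ be minimizers for targets $y,y'$, with associated vectors $z,z'$, and put $h=f_\beta-f_{\beta'}$. By Eq. 2,
$$2\langle y-y'-h,h\rangle_n=(z-z')^\top(\beta-\beta')=\big(\lambda\|\beta\|_1-z'^\top\beta\big)+\big(\lambda\|\beta'\|_1-z^\top\beta'\big)\ge0 .$$
Hence $\|h\|_n\le\|y-y'\|_n$, so the map $y\mapsto f_\beta$ is well defined and non-expansive. Its composition with $\widehat{\mathcal T}$ is a $\gamma$-contraction of $\mathbb R^n$. By Banach's theorem, a Lasso-TD solution $\tilde\alpha$ exists and $f_{\tilde\alpha}$ is unique.

## 4. Markov Design Bounds

Throughout this section, we fix $\delta\in(0,1)$ and set
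$$\varepsilon_n=\sqrt{\frac{2\log(2d/\delta)}{n}}+\frac1{2n},\qquad \lambda=8\gamma V_{\max}L\,\varepsilon_n. \tag{3}$$
This is the value of $\lambda$ chosen in the proofs of Ghavamzadeh et al. (2011). The two theorems below hold on the same event.

### 4.1. $\ell_1$-Oracle Inequality

**Theorem 1.** *In the setting of Section 2, with $\lambda$ as in Eq. 3, with probability at least $1-\delta$ every Lasso-TD solution $\tilde\alpha$ satisfies*
$$\|v-f_{\tilde\alpha}\|_n^2\le\frac1{1-\gamma^2}\inf_{\alpha\in\mathbb R^d}\Big[\|v-f_\alpha\|_n^2+12\gamma V_{\max}L\|\alpha\|_1\,\varepsilon_n\Big].$$

**Remark 1. (The original bound)** Take square roots, and use $\sqrt{a+b}\le\sqrt a+\sqrt b$ and $\sqrt{1-\gamma^2}\ge1-\gamma$. This gives
$$\|v-f_{\tilde\alpha}\|_n\le\frac1{1-\gamma}\inf_{\alpha\in\mathbb R^d}\bigg[\|v-f_\alpha\|_n+\sqrt{12\gamma V_{\max}L\|\alpha\|_1}\,\bigg(\Big(\frac{2\log(2d/\delta)}n\Big)^{1/4}+\frac1{\sqrt{2n}}\bigg)\bigg],$$
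which is Theorem 1 of Ghavamzadeh et al. (2011).

The proof rests on the following lemma, which says that Eq. 2 still holds, with different constants, after the noise is subtracted. Bickel et al. (2009) use such a subtraction in regression to count the selected features.

**Lemma 1.** *With probability at least $1-\delta$, for every Lasso-TD solution $\tilde\alpha$, the vectors $e=v-f_{\tilde\alpha}$ and $g=\frac2n\Phi^\top(e-\gamma\widehat Pe)$ satisfy*
$$|g_i|\le\frac{3\lambda}2,\qquad g_i\tilde\alpha_i\ge\frac\lambda2|\tilde\alpha_i|\qquad(i=1,\dots,d). \tag{4}$$

*Proof of Lemma 1.* We bound the noise $\xi=\widehat{\mathcal T}v-v$ in the same way as Ghavamzadeh et al. (2011). The Bellman equation gives
$$\xi_t=\gamma\big[V(X_{t+1})-(PV)(X_t)\big]\quad(t<n),\qquad \xi_n=-\gamma(PV)(X_n).$$
For each $i$, the terms $\xi_t\varphi_i(X_t)$ with $t<n$ are martingale differences for the filtration $\sigma(X_1,\dots,X_{t+1})$, and are bounded by $2\gamma V_{\max}L$. The term with $t=n$ is bounded by $\gamma V_{\max}L$. By Azuma's inequality and a union bound over $i$, with probability at least $1-\delta$,
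$$\Big\|\frac2n\Phi^\top\xi\Big\|_\infty\le\frac{2\gamma V_{\max}L}{n}\Big(2\sqrt{2n\log(2d/\delta)}+1\Big)=\frac\lambda2 .$$
Now $\tilde\alpha$ satisfies Eq. 2 with $z=\frac2n\Phi^\top(\widehat{\mathcal T}f_{\tilde\alpha}-f_{\tilde\alpha})$. Since $\widehat{\mathcal T}f_{\tilde\alpha}-f_{\tilde\alpha}=\xi+e-\gamma\widehat Pe$, we have $\|z-g\|_\infty\le\lambda/2$, and Eq. 4 follows. ∎

*Proof of Theorem 1.* We work on the event of Lemma 1. For any $\alpha\in\mathbb R^d$, put $u=\alpha-\tilde\alpha$ and
$$E=\|e\|_n,\qquad A=\|v-f_\alpha\|_n,\qquad H=\|f_u\|_n.$$
Expanding $A^2=\|e-f_u\|_n^2$ gives $E^2-A^2=2\langle e,f_u\rangle_n-H^2$. By the definition of $g$, we have $2\langle e,f_u\rangle_n=g^\top u+2\gamma\langle\widehat Pe,f_u\rangle_n$. Cauchy–Schwarz therefore yields
$$\boxed{\,E^2-A^2\le g^\top u+2\gamma EH-H^2.\,} \tag{5}$$
By Eq. 4, $g^\top u\le g^\top\alpha\le\frac{3\lambda}2\|\alpha\|_1$. Also $2\gamma EH-H^2\le\gamma^2E^2$. Thus $(1-\gamma^2)E^2\le A^2+\frac{3\lambda}2\|\alpha\|_1$, which is the claim. ∎

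### 4.2. Sparsity Oracle Inequality

The faster rate also comes from Eq. 5, with a different bound on $g^\top u$. For $S\subseteq\{1,\dots,d\}$, let $u_S$ agree with $u$ on $S$ and vanish elsewhere.

**Definition 1 (Compatibility Condition).** The empirical Gram matrix $\frac1n\Phi^\top\Phi$ satisfies the *$(3,S)$-compatibility condition* if
$$\psi(S)=\inf\bigg\{\frac{\sqrt{|S|}\,\|f_u\|_n}{\|u_S\|_1}\ :\ u_S\ne0,\ \ \|u_{S^c}\|_1\le3\|u_S\|_1\bigg\}$$
is positive. By convention, $\psi(\emptyset)=\infty$.

For a vector $\alpha$, we write $S=\{i:\alpha_i\neq0\}$, $s=|S|$ and $\psi=\psi(S)$. Let $U$ be the set of $\alpha\in\mathbb R^d$ for which $\psi>0$. Both $\psi$ and $U$ depend on the trajectory.

**Theorem 2.** *In the setting of Section 2, with $\lambda$ as in Eq. 3, with probability at least $1-\delta$ every Lasso-TD solution $\tilde\alpha$ satisfies*
$$\|v-f_{\tilde\alpha}\|_n\le\inf_{\alpha\in U}\bigg[\frac{\|v-f_\alpha\|_n}{\sqrt{1-\gamma^2}}+\frac{6\gamma V_{\max}L\sqrt s}{(1-\gamma)\,\psi}\,\varepsilon_n\bigg].$$

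**Remark 2. (The original bound)** Theorem 2 of Ghavamzadeh et al. (2011) is the same statement with $1-\gamma$ in place of $\sqrt{1-\gamma^2}$ and $12$ in place of $6$, so it follows at once. The constant $6$ could also be obtained by inserting the regression bound of Koltchinskii et al. (2011) into their reduction. The better approximation factor comes from avoiding the reduction.

**Remark 3. (Lasso-TD vs. LSTD)** The factor $1/\sqrt{1-\gamma^2}$ matches that of pathwise LSTD (Lazaric et al., 2010). Mou et al. (2020) prove related minimax lower bounds for i.i.d. observations. The following example shows that, for every $\gamma$, the factor cannot be reduced in either theorem.

Let $\theta=\arccos\gamma$, and consider the deterministic chain $x\mapsto x+\theta$ on $\mathbb R$ with $X_t=t\theta$. Take $R(x)=\sin\theta\sin x$ and the single feature $\varphi_1(x)=\cos x$. Then $V(x)=\cos(x-\theta)$. For large $n$,
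$$\Big|\frac2n\Phi^\top r\Big|=\frac{|\sin(n\theta)\sin((n+1)\theta)|}{n}\le\lambda .$$
It follows that $\|r-f_\beta\|_n^2+\lambda|\beta|\ge\|r\|_n^2$ for all $\beta$, so $\tilde\alpha=0$ is a Lasso-TD solution. As $n\to\infty$, its squared error $\|v\|_n^2$ tends to $1/2$. For the comparison vector $\alpha=\gamma$, we have $\|v-f_\alpha\|_n^2=\|r\|_n^2\to(1-\gamma^2)/2$. The estimation terms of both theorems tend to zero, because $\varepsilon_n\to0$ and $\psi^2\to1/2$.

*Proof of Theorem 2.* We keep the event and notation of the proof of Theorem 1. Let $\alpha\in U$ and $b=3\lambda\sqrt s/(4\psi)=6\gamma V_{\max}L\sqrt s\,\varepsilon_n/\psi$. Outside $S$ we have $u_i=-\tilde\alpha_i$, so Eq. 4 gives
$$g^\top u\le\frac\lambda2\big(3\|u_S\|_1-\|u_{S^c}\|_1\big)\le2bH. \tag{6}$$
The second inequality is trivial unless the bracket is positive, and in that case Definition 1 gives $\|u_S\|_1\le\sqrt sH/\psi$. Inserting Eq. 6 into Eq. 5, we obtain
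$$E^2-A^2\le2(\gamma E+b)H-H^2\le(\gamma E+b)^2. \tag{7}$$
Hence $E\le A+\gamma E+b$, which already proves the original theorem.

For the sharper form, let $c=b/(1-\gamma)$. If $E>c$, then Eq. 7 gives
$$A^2\ge\big((1-\gamma)E-b\big)\big((1+\gamma)E+b\big)\ge(1-\gamma^2)(E-c)^2.$$
So in all cases $E\le A/\sqrt{1-\gamma^2}+c$. ∎

## 5. Conclusions

We derived both Markov design bounds for Lasso-TD from the single inequality in Eq. 5, under the assumptions and the choice of $\lambda$ of Ghavamzadeh et al. (2011). The argument is the one used for Lasso regression with one additional term, $2\gamma EH$, and it needs neither an auxiliary estimator nor a contraction estimate for the penalized projection. It also gives the optimal worst-case approximation factor for this estimator.

Two questions are not addressed here: **1)** whether the dependence of the estimation terms on $1-\gamma$ can be improved, and **2)** whether an equally short argument controls the error outside the training trajectory.

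## References

Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19, 1967.

Bertsekas, D. Temporal difference methods for general projected equations. *IEEE Transactions on Automatic Control*, 56, 2011.

Bickel, P., Ritov, Y., and Tsybakov, A. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37, 2009.

Bradtke, S. and Barto, A. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 1996.

Elsener, A. and van de Geer, S. Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733, 2018.

Geist, M., Scherrer, B., Lazaric, A., and Ghavamzadeh, M. A Dantzig selector approach to temporal difference learning. *ICML*, 2012.

Ghavamzadeh, M., Lazaric, A., Munos, R., and Hoffman, M. Finite-sample analysis of Lasso-TD. *ICML*, 2011.

Johns, J., Painter-Wakefield, C., and Parr, R. Linear complementarity for regularized policy evaluation and improvement. *NIPS*, 2010.

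Koltchinskii, V., Lounici, K., and Tsybakov, A. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39, 2011.

Kolter, J. Z. and Ng, A. Regularization and feature selection in least-squares temporal difference learning. *ICML*, 2009.

Lazaric, A., Ghavamzadeh, M., and Munos, R. Finite-sample analysis of LSTD. *ICML*, 2010.

Moreau, J.-J. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93, 1965.

Mou, W., Pananjady, A., and Wainwright, M. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

Pires, B. Á. and Szepesvári, Cs. Statistical linear estimation with penalized estimators: an application to reinforcement learning. *ICML*, 2012.

Tsitsiklis, J. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

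Tsitsiklis, J. and Van Roy, B. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44, 1999.

van de Geer, S. Statistical theory for high-dimensional models. Lecture notes, arXiv:1409.8557, 2014.

van de Geer, S. and Bühlmann, P. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3, 2009.
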